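# Sequentially Finding the N Best Distinct Hypotheses in Hidden Markov Models with Delay $M^\delta$ after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis in a hidden Markov model (HMM) is a string of labels, such as words, and many state sequences may spell the same one. We score each hypothesis by its most likely state sequence and list the distinct hypotheses in exact order. The earlier worst-case bounds known to us are at least of order $M$ per hypothesis, where $M$ is the size of the trellis. For every fixed $\delta>0$ we give a deterministic algorithm with delay $O(M^\delta)$. Its preprocessing time is polynomial in $M$, of a large degree that depends on $\delta$. Log-probabilities are arbitrary reals that are added, subtracted and compared at unit cost, and hypotheses are delivered by pointers. In the same model, when the hypotheses are the state sequences and $N$ is given, we obtain the sorted N-best list in time $O(M+N\log M)$.

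## 1 Introduction

An N-best list is usually computed so that it can be rescored, and a list that repeats one sentence under different alignments is of little use for this. Consider an HMM with $m$ time steps and at most $\gamma$ states per step, whose trellis has size $M=O(\gamma^2m)$. The algorithm of [Nilsson and Goldberger 2001] lists *state sequences* after one forward-backward pass, in time $O(\gamma^2m+\gamma mN+mN\log(mN))$. For that problem the best bounds are $O(M+N\log N)$ when paths are delivered by pointers [Eppstein 1998], and $O(M+N(m+\log M))$ when they are written out [Tziavelis *et al.* 2022]. These bounds do not carry over to distinct *hypotheses*, because one hypothesis can account for exponentially many paths.

Exact methods for distinct hypotheses keep $N$ strings at every node [Chow and Schwartz 1989] or determinize the trellis during the search [Mohri and Riley 2002]; see [Björklund *et al.* 2022] for trees. For the corresponding database problem, [Deep *et al.* 2022] obtain delay nearly linear in the input size. They reduce it for star queries, with a preprocessing exponent that grows with the length of the answers. Without weights or order, sublinear average delay is known for DNF formulas [Capelli and Strozecki 2018]. For general weighted trellises we know of no bound below order $M$ per hypothesis, which is the price of a new Viterbi pass each time.

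We show that this price can be avoided. In the model of Section 2 we prove the following.

- For every fixed $\delta>0$ there is a $c$ such that the distinct hypotheses can be listed in order with delay $O(M^\delta)$ after $O(M^c)$ preprocessing (Theorem 2). The exponent $c$ does not depend on $m$, on $\gamma$ or on the labelling, and $N$ need not be known. Since $c$ is large, the result is asymptotic.
- An elementary variant gives the first $N\ge m$ hypotheses in time $O((M\sqrt{mN}+\kappa N)\log^2(MN))$. Here $\kappa$ measures ambiguity, and $\kappa\le\gamma$ when every step emits a label (Theorem 3a).
- For state sequences and given $N$, time $O(M+N\log M)$ suffices (Theorem 3b). This improves on Eppstein's bound when $N$ is superpolynomial in $M$.

The three phases of the algorithm follow Nilsson and Goldberger, whose partition is of the type in [Lawler 1972]. Combining prefixes with tabulated suffixes is the idea of [Horowitz and Sahni 1974], and Tziavelis *et al.* also reuse sorted suffix lists. The algebraic tool is the thin matrix product construction of [Alman and Vassilevska Williams 2026], which we prove with the parameters we need. Our contribution is a reduction of the N-best problem to thin min-plus products, together with a way to extract their smallest entries in order without computing the others.

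## 2 Basic Structure

For fixed observations $y$, a state sequence $x=(x_1,\dots,x_m)$ has probability

$$P(x,y)=P(x_1)\prod_{t=2}^mP(x_t|x_{t-1})\prod_{t=1}^mP(y_t|x_t).$$

Each initial state and each transition carries a label, which is a letter of an ordered alphabet or is empty. A *hypothesis* is a string spelled by some $x$ with $P(x,y)>0$. Its score is the largest $P(x,y)$ among the sequences that spell it. Labelling each transition by the state it enters gives the problem of Nilsson and Goldberger.

Taking negative logarithms turns the trellis into a *lattice*. By this we mean an acyclic directed multigraph with a start node $q_0$ and an end node $z$, in which every node lies on a path from $q_0$ to $z$. Each arc has a real cost and a label. The arcs into $z$, and no others, carry an end mark $\#$. Our results hold for all lattices. We write $M$ for the number of nodes plus the number of arcs, and $m+1\ge2$ for the largest number of arcs on a path. Thus $m+1\le M$, and there are at most $2^M$ hypotheses.

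The cost $w(h)$ of a hypothesis $h$ is the least cost of a path from $q_0$ to $z$ that spells $h$. Pairs (number, string) are compared by the number first and then lexicographically. The task is to list the hypotheses in increasing order of $(w(h),h)$.

We use forward and backward costs indexed by strings:

- $a_p(q)$ is the least cost of a path from $q_0$ to $q$ that spells $p$ and ends with a labelled arc. For empty $p$ only the empty path is allowed.
- $b_q(s)$ is the least cost of a path from $q$ to $z$ that spells $s$.

A minimum over no paths is $\infty$. Cutting a path just after the last letter of $p$ gives

$$w(ps)=\min_q\,\{a_p(q)+b_q(s)\}.\tag{1}$$

Let $\kappa$ be the largest number of finite entries in any vector $a_p$. For state sequences $\kappa=1$. For an HMM without empty labels $\kappa\le\gamma$, and for any HMM $\kappa\le\gamma m$.

The machine adds, subtracts and compares reals in unit time. It also has the usual operations on integers of $O(\log(MN))$ bits, where $N$ is the number of hypotheses requested so far. A hypothesis is delivered as its cost and $O(1)$ pointers, from which it can be written out in $O(m)$ time. The *delay* is the largest time between consecutive outputs.

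## 3 Introducing the algorithm

The algorithm works in stages. A stage finds the $N$ best hypotheses, and the next stage doubles $N$. Each stage has three phases.

PARTITION PHASE: The hypotheses are divided according to their prefix in a set $\mathcal P$. The set is chosen so that each of the $N$ best continues with a suffix from a table $\mathcal S$ much smaller than $N$.

CANDIDATE PHASE: For a prefix $p$ and certain sets $J\subseteq\mathcal S$, we prepare to compute the best combination of $p$ with a suffix in $J$. This is the *candidate* of $(p,J)$.

IDENTIFICATION PHASE: The candidates guide a search for the $N$ best combinations, which are then sorted.

**Example** Suppose that every path passes through one of two nodes $q_1,q_2$ just after its first letter. The prefixes A and B reach these nodes at costs $(0,1)$ and $(3,0)$. The suffixes C and D leave them at costs $(0,2)$ and $(4,1)$; end marks are omitted. By (1), the eight paths give four hypotheses:

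| | C | D |
|---|---|---|
| A | $\min(0+0,\,1+2)=0$ | $\min(0+4,\,1+1)=2$ |
| B | $\min(3+0,\,0+2)=2$ | $\min(3+4,\,0+1)=1$ |

The list is AC, BD, AD, BC. The two prefixes rank the suffixes in opposite orders, so one sorted suffix list cannot serve both. However, $J=\{\mathrm C,\mathrm D\}$ can be represented by the coordinatewise minimum $(0,1)$ of its vectors. The candidate of $(\mathrm B,J)$ is then $\min(3+0,\,0+1)=1$.

In general a candidate is a minimum of up to $M$ sums. We shall find it without examining most of them.

## 4 The general algorithm

Throughout a stage, $N$ and an integer $B\ge2$ are fixed.

### 4.1 Partition phase

For each node $q$, order the strings $s$ with $b_q(s)<\infty$ by $(b_q(s),s)$. Let $L_q$ be the list of the first $B$, or of all of them if there are fewer. We call $L_q$ *full* if it has $B$ members, and then $s_q$ denotes its last member. Put $\mathcal S=\bigcup_qL_q$, and let $\mathrm{rk}(s)$ be the lexicographic rank of $s$ in $\mathcal S$.

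**Lemma 1** *The lists $L_q$, their costs and the ranks can be computed in time $O(MB\log^2(MB))$.*

**Proof:** The list $L_z$ contains only the empty string. Treat the other nodes in reverse topological order. For every arc $q\to q'$, with cost $\chi$ and label $\ell$, and every $s\in L_{q'}$, form the pair $(\chi+b_{q'}(s),\ell s)$. Keep the smallest pair for each string, and then the first $B$ of these.

No string is formed with less than its true cost. So it suffices to show that each member of $L_q$ is formed with its true cost. Write such a member as $\ell s$, where an optimal path begins with the arc above. If $s\notin L_{q'}$, then the $B$ strings $\ell s'$ with $s'\in L_{q'}$ all precede $\ell s$ at $q$, a contradiction.

Store each distinct string once, as a first letter and a pointer to the remainder. Keep the strings in a lexicographic balanced search tree with subtree sizes. Two stored strings can be compared through their ranks in time $O(\log(MB))$. A new string $\ell s$ is compared with a stored one by first letters and then by remainders. Inserting and sorting at most $MB$ pairs therefore takes the stated time. •

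Define the *key* of a string $p$ by

$$K(p)=\min\{(a_p(q)+b_q(s_q),\;ps_q)\;:\;a_p(q)<\infty,\ L_q\text{ full}\},$$

with $K(p)=\infty$ if there is no such $q$.

**Lemma 2**

*(a) If $K(p)<\infty$, at least $B$ hypotheses $h$ beginning with $p$ satisfy $(w(h),h)\le K(p)$.*

*(b) If a hypothesis $h=ps$ satisfies $(w(h),h)\le K(p)$, then $s\in L_q$ for every $q$ that attains the minimum in (1).*

*(c) $K(p\ell)\ge K(p)$ for every letter $\ell$.*

**Proof:** (a) Let $q$ attain $K(p)$, and apply (1) to the strings $ps$ with $s\in L_q$.

(b) Otherwise $L_q$ is full and $(b_q(s),s)>(b_q(s_q),s_q)$. Adding $a_p(q)$ and prefixing $p$ gives $(w(h),h)>K(p)$.

(c) Suppose that $K(p\ell)$ is finite and attained at $q'$. Cut a path attaining $a_{p\ell}(q')$ just after $p$, at a node $q$. If the second part has cost $\chi$, then $a_p(q)+\chi\le a_{p\ell}(q')$. Each of the $B$ strings $s\in L_{q'}$ satisfies

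$$(b_q(\ell s),\ell s)\le(\chi+b_{q'}(s_{q'}),\ell s_{q'}).$$

Hence $L_q$ is full, and its last member obeys the same bound. Adding $a_p(q)$ and prefixing $p$ proves the claim. •

Initially $\mathcal P$ contains only the empty string. To *split* $p$ is to replace it by all strings $p\ell$ for which $a_{p\ell}$ has a finite entry. We repeatedly split the member with the smallest key, and stop after

$$R=(m+1)\lceil N/B\rceil$$

splits, or earlier if all keys are infinite. A string ending in $\#$ is never split, since $L_z$ is not full. Hence no member of $\mathcal P$ is a prefix of another, and every hypothesis has exactly one prefix in $\mathcal P$. Let $\mathrm{rk}(p)$ be the lexicographic rank of $p$ in the final $\mathcal P$.

For $p\in\mathcal P$ and $a_p(q)<\infty$, the *run* $(p,q)$ is the increasing sequence of *items*

$$(a_p(q)+b_q(s),\ \mathrm{rk}(p),\ \mathrm{rk}(s)),\qquad s\in L_q.$$

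Items are compared lexicographically, which agrees with the order on pairs (cost, $ps$). A split creates at most one run per arc, so there are at most $RM$ runs. If some item has prefix $p$ and suffix $s$, the smallest such item is called the *entry* $V(p,s)$.

**Lemma 3** *The set $\mathcal P$ and its runs can be set up in time $O(RM\log(RM))$. The $N$ smallest entries are the $N$ best hypotheses, in order and with their true costs. If there are fewer than $N$ hypotheses, the entries give all of them in the same way.*

**Proof:** To split $p$, propagate $a_p$ along the unlabelled arcs in topological order and then across the labelled arcs, which have been sorted once by label and end node. This gives all new vectors, and the costs in their keys, in time $O(M)$. Keep $\mathcal P$ in lexicographic order in a balanced tree that records the least key cost in each subtree. New strings take the place of their parent, and the leftmost member of least key cost has the smallest key. A run is stored as $a_p(q)$ and a pointer to $L_q$. The time bound follows.

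Let $\tau$ be the smallest key in the final $\mathcal P$. We claim that each of the $N$ best hypotheses satisfies $(w(h),h)\le\tau$. This is clear if $\tau=\infty$. Otherwise $R$ strings were split. By Lemma 2(c) the smallest key never decreases, so all of them have keys at most $\tau$. Their lengths lie in $\{0,\dots,m\}$, so some $\lceil N/B\rceil$ of them have the same length. Lemma 2(a) gives $B$ hypotheses for each of these, all distinct and all at most $\tau$. This proves the claim.

By Lemma 2(b), each of the $N$ best hypotheses therefore occurs as an entry with its true cost. Any other entry represents another hypothesis, with at least its true cost, and so comes later. •

### 4.2 Candidate phase

We begin with ordinary inner products. The next construction is due to [Alman and Vassilevska Williams 2026]. Their Theorem 3 provides some polynomial saving in preprocessing for each query exponent. We need a prescribed saving, and can afford much thinner matrices, so we give the proof.

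**Lemma 4** *For every $\eta>0$ there is a $c_1$ with the following property. Let $D\ge2$ and $Z\ge D^{c_1}$. Any $Z$ rows and $Z$ columns in $\{0,1\}^D$ can be preprocessed in time $O(Z^2/D)$ so that the inner product of any row and column can be computed in time $O(D^\eta)$.*

**Proof:** *The identity.* Take seven left variables: outer variables $\xi_1,\xi_2,\xi_3$ and inner variables $u_{ij}$ with $i,j\in\{1,2\}$. Take right variables $\zeta_j$ and $v_{ij}$ likewise. Extend $u$ and $v$ to $3\times3$ arrays by

$$u_{i3}=0,\quad u_{3j}=-u_{1j}-u_{2j},\qquad v_{3j}=0,\quad v_{i3}=-v_{i1}-v_{i2}.$$

Let $\Sigma=\{0\}\cup\{1,2,3\}^2$, and define

$$\varphi_{(i,j)}=\xi_i+u_{ij},\quad\psi_{(i,j)}=\zeta_j+v_{ij},\quad\varphi_0=-\sum_i\xi_i,\quad\psi_0=\sum_j\zeta_j.$$

The columns of $u$ and the rows of $v$ sum to zero. Expanding therefore gives the identity of [Schönhage 1981]:

$$\sum_{\sigma\in\Sigma}\varphi_\sigma\psi_\sigma=\sum_{i,j\le2}u_{ij}v_{ij}.\tag{2}$$

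*Parameters.* Choose $\theta\in(0,1)$ with $(9e/\theta)^\theta\le4^{\eta/2}$, and then an integer $H\ge10$ with $(9/(H-1))^\theta\le1/16$. Put

$$r=\lceil\log_4D\rceil,\qquad k=Hr,\qquad d=\lceil\theta r\rceil.$$

Pad the vectors with zeros to length $4^r$, and index their coordinates by $r$-tuples of inner indices.

*Tiles.* A tile has $3^{k-r}$ rows, indexed by tuples in $\{1,2,3\}^{k-r}$. It has $\binom kr3^{k-r}$ columns, each indexed by such a tuple and an $r$-element set $Q\subseteq\{1,\dots,k\}$. So it contains $W=\binom kr9^{k-r}$ row-column pairs.

For a word $\omega$ of $k$ left variables, put $X(\omega)=0$ unless exactly $r$ letters are inner. In that case the outer letters, read in order, name a row, and the inner letters name a coordinate. Let $X(\omega)$ be that coordinate of that row. Define $Y(\omega')$ for words of right variables in the same way, taking the set of inner positions as $Q$. For $\sigma\in\Sigma^k$ put

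$$\Phi(\sigma)=\sum_\omega X(\omega)\prod_{t=1}^k[\omega_t]\varphi_{\sigma_t},\qquad\Psi(\sigma)=\sum_{\omega'}Y(\omega')\prod_{t=1}^k[\omega'_t]\psi_{\sigma_t},$$

where $[\omega_t]\varphi$ is the coefficient of $\omega_t$ in $\varphi$.

Consider a row $i$ and a column $(j,Q)$, and index the tuples $i,j$ by the positions outside $Q$. Their inner product is

$$\sum_{\sigma:\ \sigma_t=(i_t,j_t)\text{ for all }t\notin Q}\Phi(\sigma)\Psi(\sigma).\tag{3}$$

Indeed, the coefficient of $X(\omega)Y(\omega')$ in (3) is a product over positions. By (2), the factor at $t\in Q$ is 1 if $\omega_t$ and $\omega'_t$ are inner with the same index, and 0 otherwise. In a nonzero term this uses all $r$ inner letters of both words, so the letters outside $Q$ are outer. There the factor is 1 if $\omega_t=\xi_{i_t}$ and $\omega'_t=\zeta_{j_t}$, and 0 otherwise.

*Preprocessing a tile.* Suppose that $\Phi$ and $\Psi$ have been tabulated. A *pattern* is a word in $(\Sigma\cup\{*\})^k$ with at most $r-d$ symbols from $\{0,*\}$, in which every $0$ precedes every $*$. Its value is the sum of $\Phi(\sigma)\Psi(\sigma)$ over all ways of replacing the stars by members of $\Sigma$.

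A pattern without stars needs one multiplication. Any other value is the sum of ten pattern values with one star fewer, obtained by replacing the leftmost star. So all values can be computed and stored in a trie in time $O(k)$ each.

Let $n_j=\binom kj9^{k-j}$, so that $n_r=W$. For $1\le j\le r$ we have $n_{j-1}/n_j=9j/(k-j+1)\le9/(H-1)$. The number of patterns is therefore

$$\sum_{j\le r-d}(j+1)n_j\le(r+1)^2W\Big(\frac9{H-1}\Big)^d\le\frac{(r+1)^2W}{D^2}.$$

Since $k=O(\log D)$, a tile takes time $O(W/D)$.

*A query.* Evaluate directly those terms of (3) that have fewer than $d$ nonzero symbols in $Q$. Group the others by the positions and values of their first $d$ nonzero symbols in $Q$. The sum of a group is the value of one pattern, with stars at the later positions of $Q$. The number of terms to be added is

$$\sum_{j\le d}\binom rj9^j\le(9er/d)^d\le(9e/\theta)^{\theta r+1}=O(D^{\eta/2}).$$

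Each takes time $O(k)$, so the query takes time $O(D^\eta)$.

*All tiles.* Choose $c_1$ so that $k\,70^k\le D^{c_1-1}$ for all $D\ge2$. Cut the rows and the columns into bands of the sizes that a tile requires. These sizes are at most $Z$, so padding with zero vectors leaves at most $4Z^2/W$ tiles. The table $\Phi$ depends only on the row band, and $\Psi$ only on the column band. Computing all these tables from their definitions takes time $O(Zk\,70^k)=O(Z^2/D)$. The tiles also take $O(Z^2/D)$ in total. All values are integers of magnitude $D^{O(1)}$. •

We can now compute candidates. The next result plays the role of Theorem 1 of Nilsson and Goldberger. Its proof compares differences as in [Fredman 1976] and uses buckets as in [Matoušek 1991]. Counts of comparisons have been used for real min-plus products by [Chan *et al.* 2022], and deterministically by [Essayag and Zabokritskiy 2026].

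**Theorem 1** *For every $\eta>0$ there is an integer $c_2\ge19$ with the following property. Let $M\ge2$ and $Z=M^{c_2}$. Suppose that at most $Z$ rows and at most $Z$ columns are given, each a vector of length $M$. Their coordinates are real tuples of a fixed length, added componentwise and ordered lexicographically. After $O(Z^2/M^3)$ preprocessing, an index $q$ minimizing $\alpha(q)+\beta(q)$ can be found for any given row $\alpha$ and column $\beta$ in time $O(M^\eta)$.*

**Proof:** Pad to exactly $Z$ rows and columns. Append a last component $q$ to $\alpha(q)$ and $0$ to $\beta(q)$, so that the $M$ sums of any row-column pair are distinct. For such a pair, write $q'\prec q$ if the sum at $q'$ is smaller than the sum at $q$. Equivalently,

$$\alpha(q')-\alpha(q)<\beta(q)-\beta(q').\tag{4}$$

For each $(q',q)$, sort the columns by the right side of (4) and cut the list into $g=M^6$ equal buckets. For a given row, the columns satisfying (4) form a final segment of the list. So the truth value of (4) is constant on every bucket except at most one, which binary search locates.

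Call a row-column pair *exceptional* if, for some $(q',q)$, the column lies in this mixed bucket of the row. Counted with repetitions, there are at most $ZM^2\cdot Z/g=Z^2/M^4$ exceptional pairs. Solve each directly in time $O(M)$ and store the answers in a search tree. This takes time $O(Z^2/M^3)$.

For all other pairs, the indicator $[q'\prec q]$ is an inner product of two vectors in $\{0,1\}^g$. The row's vector marks the buckets on which (4) holds throughout, and the column's vector marks its own bucket. Fix a balanced binary subdivision of $\{1,\dots,M\}$ into intervals. For each of its fewer than $2M$ intervals $I$ and each index $q^*$, define

$$F(q^*,I)=\sum_{q\in I}[q\prec q^*],\qquad G(q^*,I)=\sum_{q\in I}\sum_{q'}[q'\prec q]\,[q\prec q^*].$$

A product of inner products is an inner product of tensor products, and a sum of inner products is an inner product of concatenations. Hence each $F(q^*,I)$ and $G(q^*,I)$ is an inner product of 0/1 vectors of length at most $D=M^2g^2=M^{14}$. One vector depends only on the row and the other only on the column.

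Apply Lemma 4, with exponent $\eta/28$, to each of these fewer than $4M^2$ quantities, and take $c_2\ge\max(19,14c_1)$. Sorting, writing the vectors and preprocessing take time

$$O(M^2Z\log Z+M^2ZD+M^2Z^2/D)=O(Z^2/M^3).$$

Afterwards any $F$ or $G$ of a nonexceptional pair is available in time $O(M^{\eta/2})$.

To answer a query, first look for the pair in the search tree. If it is absent, let $\rho(q)$ denote the number of $q'\prec q$, and start with any $q^*$. For the whole interval, $F=\rho(q^*)$. If this is zero, return $q^*$.

Otherwise, whenever $F(q^*,I)>0$, the ratio $G(q^*,I)/F(q^*,I)$ is the mean of $\rho(q)$ over the $q\in I$ with $q\prec q^*$. For the whole interval this mean is $(\rho(q^*)-1)/2$. An interval with $F>0$ and more than one index has a half with $F>0$ whose mean is no larger. Descending through such halves, we reach an index $q$ with $\rho(q)\le(\rho(q^*)-1)/2$. Replace $q^*$ by $q$ and repeat. There are $O(\log M)$ descents of $O(\log M)$ steps each, so the time is $O(M^{\eta/2}\log^2M)=O(M^\eta)$. •

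### 4.3 Identification phase

Fix $\eta$, let $Z$ be as in Theorem 1, and suppose that

$$N\ge Z^2,\qquad B=\lceil N/Z\rceil.\tag{5}$$

Then $R\le MZ$. So there are at most $M^2Z$ runs and at most as many prefixes, and $|\mathcal S|\le2MN/Z$.

**Lemma 5** *Under (5), once the partition phase is complete, the $N$ smallest entries (or all entries, if there are fewer) can be found in order in time $O(NM^\eta\log^2M)$.*

**Proof:** *Preparing the candidates.* For $p\in\mathcal P$ and $s\in\mathcal S$ define vectors of length $M$ by

$$\alpha_p(q)=(0,a_p(q),\mathrm{rk}(p),0)\ \text{ if }a_p(q)<\infty,\qquad\beta_s(q)=(0,b_q(s),0,\mathrm{rk}(s))\ \text{ if }s\in L_q.$$

All other coordinates are $(1,0,0,0)$. For $J\subseteq\mathcal S$ put $\beta_J(q)=\min_{s\in J}\beta_s(q)$. The candidate of $(p,J)$ is $\min_q\{\alpha_p(q)+\beta_J(q)\}$. If its leading component is 0, the remaining components form the smallest entry $V(p,s)$ with $s\in J$. Otherwise there is no such entry.

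Cut $\mathcal S$ into $O(MN/Z^2)$ blocks of at most $Z/2$ strings. Over each block build a balanced binary tree. It has fewer than $Z$ nodes, and each node stands for the set $J$ of leaves below it. Cut $\mathcal P$ into at most $M^2$ groups of at most $Z$ prefixes. Writing all the vectors takes time $O(M(|\mathcal P|+|\mathcal S|))=O(N)$. Applying Theorem 1 to every pair of a group and a tree takes time

$$O\Big(M^2\cdot\frac{MN}{Z^2}\cdot\frac{Z^2}{M^3}\Big)=O(N).$$

*Listing up to a threshold.* Given an item $T$, search every tree depth first for every prefix, entering a node only if its candidate is an entry at most $T$. The leaves reached are exactly the entries at most $T$. There are $O(M^3N/Z)=O(N)$ pairs of a prefix and a tree. Every node entered has such a leaf below it, and the depth is $O(\log M)$. So a search that ends, or is stopped, after $O(N)$ leaves uses $O(N\log M)$ queries.

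*Choosing the threshold.* Let $n(T)$ be the number of entries at most $T$, and put $\Delta=\lceil N/(M^2Z)\rceil$. Mark every $\Delta$th item and the last item of each run. Since $B/\Delta\le2M^2$, there are $O(M^4Z)$ marks, which can be sorted in time $O(N)$.

Strictly between consecutive marked values, or below the first, each run has at most $\Delta-1$ items. This makes fewer than $N$ items in all. At most one entry equals any given value. Hence $n(T)\le N$ at the first mark, and $n(T)$ grows by at most $N$ from one mark to the next.

Use binary search to find the first mark $T$ with $n(T)\ge N$, stopping each test when $N$ entries have been reported. If there is no such mark, take the last one, which is the largest item. In either case $n(T)<2N$, and the entries at most $T$ include all those required. List them. Altogether $O(N\log^2M)$ queries are used.

*Sorting.* The query at a leaf returns a node $q$, which identifies the entry as an item of the run $(p,q)$. Its position in $L_q$ is read from a table of size $M|\mathcal S|=O(N)$. Two stable bucket sorts, by position and then by run, take time $O(N)$. They leave at most $M^2Z$ sorted sequences, which a heap merges in time $O(N\log M)$. •

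### 4.4 The algorithm

**Procedure N-best distinct hypotheses:** Set $N:=Z^2$.

**Step 1** (One stage, with $B=\lceil N/Z\rceil$)

- PARTITION PHASE: *Compute* the lists $L_q$ and the set $\mathcal P$ as in Section 4.1.
- CANDIDATE PHASE: *Preprocess* the groups and trees of Lemma 5 by Theorem 1.
- IDENTIFICATION PHASE: *Find* and *sort* the $N$ smallest entries as in Lemma 5.

**Step 2** (Output)

1. *Append* to the output queue the hypotheses whose ranks were not covered by the previous stage. Each is given by its cost and pointers to $p$ and $s$.
2. If fewer than $N$ entries were found, *stop*. Otherwise set $N:=2N$ and return to Step 1.

All stages use the same total order, including ties. By Lemma 3, every hypothesis is therefore queued exactly once, in its proper place.

## 5 Complexity issues

Adding up the costs gives the main result.

**Theorem 2** *For every fixed $\delta>0$ there is a constant $c$ such that, in the model of Section 2, the distinct hypotheses of any lattice of size $M$ can be listed deterministically in order of cost, with $O(M^c)$ preprocessing and worst-case delay $O(M^\delta)$. In particular, for every $N$ the $N$ best are delivered within time*

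$$O(M^c+NM^\delta).$$

**Proof:** We may assume $\delta\le1$. Take $\eta=\delta/2$. A stage after the first is run only if the previous one found $N/2$ hypotheses, so $\log N=O(M)$ in every stage. Lemma 1 then costs $O(M^3B)=O(N)$, and Lemma 3 costs $O(M^2Z\log M)=O(N)$. With Lemma 5, a stage takes time $O(NM^\delta)$.

The first stage is the preprocessing, so $c=2c_2+1$ suffices. A stage that is not the last queues at least $N/2$ new hypotheses. Release these one at a time, and after each perform $O(M^\delta)$ steps of the next stage. With a suitable constant, that stage is complete when the next output is due. •

For an HMM, apply the theorem with exponent $\delta/3$, where $\delta\le1$. Since $M^{\delta/3}=O(m+\gamma^\delta)$, the hypotheses can be *written out* with delay $O(m+\gamma^\delta)$ after polynomial preprocessing. If $\gamma$ is bounded by a fixed power of $m$, a small enough $\delta$ makes this $O(m)$.

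The partition phase is also useful without Section 4.2.

**Theorem 3** *In the model of Section 2:*

*(a) One deterministic algorithm delivers, for every $N\ge m$, the $N$ best distinct hypotheses in order within time*
$$O\big((M\sqrt{mN}+\kappa N)\log^2(MN)\big).$$

*(b) Suppose that all arcs are labelled and that the arcs leaving each node have different labels, as is the case for state sequences. For given $N$, the $N$ best hypotheses can be found in order of cost, with ties broken arbitrarily, in time $O(M+N\log M)$.*

**Proof:** (a) Take $B=\lceil\sqrt{mN}\rceil+1$, so that $R=O(\sqrt{mN})$. Apply Lemmas 1 and 3 and merge the runs with a heap. Use a search tree to discard items whose pair $(p,s)$ has already appeared. The first item of each pair is its entry, and a pair has at most $\kappa$ items. So at most $\kappa N$ items are removed from the heap, which gives the bound for known $N$. Doubling $N$, starting from $m$, loses only a constant factor.

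(b) Here $\kappa=1$, and hypotheses correspond one-to-one to paths. We may assume $N\le2^M$. If $N<M^5$, use [Eppstein 1998], which gives the $N$ shortest paths of an acyclic graph in order, in pointer form, in time $O(M+N\log N)$.

Otherwise take $B=\lceil N/M^3\rceil$. Lemma 1 costs $O(M^3B)=O(N)$. Since $RM\le M^5\le N$, Lemma 3 costs $O(N\log M)$. Every item is an entry, so nothing has to be discarded. The heap holds at most $M^5$ runs, and each output takes time $O(\log M)$. •

For an HMM with one label per step, part (a) replaces the bound $\gamma^2mN$ by $\gamma^2m^{3/2}\sqrt N+\gamma N$, up to logarithmic factors.

There is a reason why the elementary method stops at about $\kappa$ per hypothesis. Take an edge-weighted complete graph on $n$ vertices, and fix $k$. For each vertex $q$, build a chain of $k-1$ steps from $q_0$, followed by an end arc of cost zero. Each step offers, for every vertex $v\ne q$, an arc labelled $v$ whose cost is the weight of $vq$. This lattice has $M=O(n^2)$, $\kappa\le n$ and at most $n^{k-1}$ hypotheses.

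The cost of $v_1\cdots v_{k-1}\#$ is the cheapest way to join one further vertex to $v_1,\dots,v_{k-1}$. Scanning the hypotheses with distinct letters and adding the weights among those letters thus gives the minimum weight of a $k$-clique. Any bound $O(M^c+\kappa^{1-\varepsilon}N)$ for all lattices, with $0<\varepsilon\le1$, would solve that problem in time $O(n^{k-\varepsilon})$ for $k\ge2c+1$. No such saving was known before [Alman and Vassilevska Williams 2026].

## 6 Conclusion

Nilsson and Goldberger showed that, after preprocessing, further state sequences can be extracted without another pass through the trellis. We have extended this to distinct hypotheses scored by their best paths, under any labelling. After polynomial preprocessing, each further hypothesis is delivered in pointer form in time $O(M^\delta)$, for any fixed $\delta>0$.

The preprocessing exponent is far too large for practice, where Theorem 3 is the relevant version, and the memory of all our algorithms grows with $N$. We leave open whether ordered listing is possible with polylogarithmic delay after polynomial preprocessing, and how small $c$ can be for a given $\delta$.
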